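# How Far Beyond Trees the Source of a Most Likely Infection Path Can Be Found

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some infected nodes are observed, an infection source is often estimated by the source of a most likely infection path. For the discrete time Susceptible-Infected model, Luo, Tay and Leng identified this estimator with a Jordan center on leafless trees, and gave heuristics for other networks. We prove worst-case limits on every such method. Consider $n$-node networks of maximum degree three with a fixed number $k\ge2$ of observed nodes, and with fixed uniform infection and observation probabilities that satisfy their assumption. Unless P = NP, no polynomial time algorithm always returns a node within $(\frac{k-1}{2k}-\varepsilon)n$ hops of the source of a most likely infection path. The constant tends to $1/2$, which can be achieved by ignoring the observations. Under the Exponential Time Hypothesis, the bound persists whenever $\omega(\log n)$ independent cycles are allowed. This threshold is sharp: we give an exact algorithm that is polynomial for fixed $k$ and $O(\log n)$ independent cycles. We also show that the optimal negative log-likelihood is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ with two observed nodes and degree three. With unrestricted degrees, the tree objective behind their heuristics is NP-hard to approximate within $n^{1-\varepsilon}$.

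## I. Introduction

An investigator who traces a rumor or a disease to its origin rarely sees everyone it has reached. Accounts may be private, carriers may go untested, and time stamps may be missing. What remains is the network and a short list of nodes known to be infected. A common approach is to find the single history of the spread that best explains this list, called a *most likely infection path*, and to report the node at which it starts.

Luo, Tay and Leng [1] solved this problem for the Susceptible-Infected (SI) model on leafless trees. Under a mild condition on the observation probabilities, the answer is a Jordan center of the observed nodes, which can be found in linear time. For networks with cycles, they replaced the likelihood by an objective over spanning trees. They proposed two heuristics for that objective, a mixed integer program and the Reverse Greedy algorithm, and evaluated them by simulation.

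In this paper, we ask how much of the result for trees can survive when cycles are present. Since a node a few hops from the answer is often good enough in practice, our main lower bound is stated in hops.

### A. Related Works

Shah and Zaman [2] initiated the study of maximum likelihood source estimation in the SI model. On general graphs, that estimator involves a hard counting problem. Zhu and Ying [3] introduced the most likely path criterion as an alternative. The Jordan center has been shown to optimize it on infinite trees for several spreading models, with full and with sparse observations [1], [3]–[5]. A recent survey [6] lists Reverse Greedy among the methods for incomplete observations. We know of no earlier lower bound on how closely this estimator can be located in the SI model.

Complexity results exist for cascade reconstruction in the independent cascade model. The reference [7] proves hardness for trees consistent with observed infection times. The reference [8] gives a logarithmic approximation for a likelihood objective, and [9] proves polylogarithmic inapproximability under pooled tests. In that model each edge is tried once. In the SI model a susceptible node is tried in every slot, so its contribution grows with time. Our constructions rely on this difference.

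The closest techniques are those of Chechik, Johnson, Parter and Peleg [10] for the *secluded path* problem, which asks for a path with the fewest neighbors. They prove almost polynomial inapproximability for unbounded degrees, and NP-hardness for bounded degrees with node weights. They also show that the unweighted, undirected, bounded degree case is polynomial for a fixed number of terminals. We borrow from them the layout of a reduction as a series of choices with replicated shared costs. Our lower bounds on the estimator and its likelihood hold in the very regime where their problem is easy.

### B. Our Contributions

Let $n$ be the number of nodes, $k$ the number of observed infected nodes, and $c$ the number of independent cycles. Our results are the following.

(i) We find a most likely infection path exactly in time $\binom{2k+3c}{c}$ times a polynomial. This holds for any finite connected network and any rational probabilities (Theorem 1).

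(ii) Fix $k\ge2$ and uniform probabilities in $(0,1)$ that satisfy the assumption of [1]. On networks of maximum degree three, it is NP-hard to find a node within $(\frac{k-1}{2k}-\varepsilon)n$ hops of the estimator. Under the Exponential Time Hypothesis (ETH), no polynomial algorithm does so under any bound $c\le f(n)$ with $f(n)/\log n\to\infty$ (Theorem 2). Together with (i), this shows that for fixed $k$, tractability extends to $O(\log n)$ independent cycles and no further.

(iii) With fixed uniform probabilities, $k=2$ and maximum degree three, the optimal negative log-likelihood is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ (Theorem 3).

(iv) With unrestricted degrees, the tree objective of [1] is NP-hard to approximate within $n^{1-\varepsilon}$, whereas any spanning tree achieves the factor $n$ (Theorem 4).

These are worst-case statements about computing the estimator. They do not concern its statistical distance from the true source.

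Section II sets up the model. Section III gives the exact algorithm, Section IV proves the bound in hops, and Section V treats the two objectives. Section VI concludes.

## II. Problem Formulation

In this section, we recall the model and criterion of [1], and rewrite the criterion as the minimization of a cost over node labelings.

### A. Infection Spreading Model

Let $G=(V,E)$ be a finite connected graph with $n$ nodes. At time $0$, only the source is infected. An uninfected node with at least one infected neighbor is *susceptible*. In each slot, every susceptible node independently becomes infected with probability $p\in(0,1)$, and it then stays infected.

Each infected node $u$, including the source, is independently *explicit* with probability $q_u$. At an unknown time $t\ge 0$, we observe the set $V_{\mathbf e}$ of explicit nodes, with $k=|V_{\mathbf e}|\ge1$. We assume that this observation is possible, and that all probabilities are rational.

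We call the model *uniform* if $q_u=q\in(0,1)$ for all $u$. The assumption of [1] then reads
$$q\ge 2-1/p. \tag{1}$$
It holds, for example, when $p=q=1/2$.

### B. Most Likely Infection Path and Source Estimator

An infection path $X^t$ records the states of all nodes up to time $t$. It is *consistent* if its set of explicit nodes is $V_{\mathbf e}$. Let $P_v(X^t)$ be its probability when the source is $v$. The estimator is
$$\hat v\in\arg\max_{v\in V}\ \max_{t,\ X^t\text{ consistent}}P_v(X^t). \tag{2}$$
We call any maximizer a *most likely source*.

### C. Some Notations and Definitions

1) The number of independent cycles is $c=|E|-n+1$. We write $d_H$ for distance in a graph $H$, and $x\sim u$ for adjacency in $G$. In a rooted tree $T$, $\mathrm{pa}(u)$ is the parent of $u$, and $D_T(u)$ is the height of the subtree below $u$.

2) A *labeling* is a map $b:V\to\{0,1,2,\dots\}$. The labeling of an infection path is $b(u)=t-t_u+1$ if $u$ is infected at time $t_u$, and $b(u)=0$ if $u$ is never infected.

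3) For any labeling, the *wait* of $u$ is
$$w_b(u)=\max_{x\sim u}\big(b(x)-1-b(u)\big)_+ .$$
In an infection path, this is the number of slots in which $u$ is susceptible and stays uninfected. Summing along any path $u_0,\dots,u_r$ in $G$ gives
$$b(u_0)-b(u_r)\le r+\sum_{i=1}^r w_b(u_i). \tag{3}$$

4) Let $\beta=-\ln(1-p)$. Let $\alpha_u=-\ln(pq_u)$ for $u\in V_{\mathbf e}$, and $\alpha_u=-\ln(p(1-q_u))\in(0,\infty]$ otherwise. The *cost* of node $u$ is $\beta w_b(u)$, plus $\alpha_u$ if $b(u)\ge1$. Let $\Phi(b)$ be the total cost of all nodes. Multiplying the transition probabilities gives, for a consistent infection path,
$$P_v(X^t)=p^{-1}e^{-\Phi(b)}. \tag{4}$$
Thus (2) asks for a consistent infection path of least cost.

5) Give each infected node other than the source a parent among its neighbors with a larger label. The result is an *infection tree*. If $Q$ is the path in this tree between two nodes $x$ and $y$, then labels increase strictly from each end of $Q$ up to the common ancestor. Hence
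$$b(u)\ge1+\min\{d_Q(u,x),d_Q(u,y)\}\qquad\text{for all }u\in Q. \tag{5}$$

6) A *backbone* for $v$ is a tree in $G$, rooted at $v$, that contains $V_{\mathbf e}$ and has all its non-root leaves in $V_{\mathbf e}$. These are the trees of [1, Lemma 5]. The infection tree of a consistent path contains a backbone $T$, and $b\ge D_T+1$ on $T$.

## III. Source Estimation for Networks with Few Cycles

In a network with cycles, it can be best to infect nodes outside the backbone, or to infect backbone nodes early. In this section, we show that once the backbone is fixed, all these decisions can be made by one minimum cut.

### A. Backbones

Our first lemma allows us to minimize over labelings that need not describe an infection path.

**Lemma 1.** *Suppose that $T$ is a backbone for $v$, and that $b$ is a labeling with $b\ge D_T+1$ on $T$. Then one can construct a consistent infection path from $v$ with cost at most $\Phi(b)$.*

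*Proof.* Start at $v$ and run for $t=b(v)-1$ slots. In slot $\tau$, infect every susceptible node $u$ with $t-\tau+1\le b(u)$. The resulting labeling $b'$ has $b'(v)=b(v)$ and
$$b'(u)=\min\Big\{b(u),\ \max_{x\sim u}(b'(x)-1)_+\Big\}\qquad(u\ne v).$$
In particular, $b'\le b$. Induction from the root gives $b'\ge D_T+1$ on $T$, so all of $V_{\mathbf e}$ is infected.

If $b'(u)=b(u)$, then $w_{b'}(u)\le w_b(u)$ because $b'\le b$. Otherwise, the second term attains the minimum, and $w_{b'}(u)=0$. Therefore no node's cost increases. ∎

The next lemma uses the standard reduction of a graph with few cycles to a small multigraph.

**Lemma 2.** *Suppose that $k\ge2$. Every node $v$ has at most $\binom{2k+3c}{c}$ backbones, and they can be listed in that time multiplied by a polynomial in $n$.*

*Proof.* Let $K=V_{\mathbf e}\cup\{v\}$. Repeatedly delete nodes of degree one outside $K$, and then suppress nodes of degree two outside $K$. This gives a connected multigraph $G'$ with $n'$ nodes and $m'=n'+c-1$ edges. Its nodes outside $K$ have degree at least three, so $2m'\ge3(n'-|K|)+|K|$. Hence $m'\le2|K|+3c-3\le2k+3c$.

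A backbone contains no deleted node, and uses each suppressed path entirely or not at all. It therefore extends to a spanning tree of $G'$, from which it is recovered by pruning leaves outside $K$. A spanning tree of $G'$ is determined by the $c$ edges that it omits. ∎

### B. Finding a Most Likely Infection Path

**Theorem 1.** *On any finite connected network, a most likely infection path can be found in time $\binom{2k+3c}{c}$ times a polynomial in the input size. The time is polynomial if $c=O(1)$, or if $k+c=O(\log n)$.*

*Proof.* If $k=1$, the path with $t=0$ that starts at the explicit node is optimal. Suppose that $k\ge2$. By Lemmas 1 and 2, it suffices to minimize $\Phi(b)$ subject to $b\ge D_T+1$ on $T$, for each $v$ and each backbone $T$ for $v$.

Replacing $b$ by $\min\{b,n\}$ preserves the constraints and increases no cost, so we may assume that $b\le n$. For $1\le h\le n$, let $b_{u,h}$ be the indicator of $b(u)\ge h$, and let $y_{u,h}$ be another binary variable. Consider the program
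$$
\begin{aligned}
\min\quad&\sum_u\alpha_u b_{u,1}+\beta\sum_{u,h}(y_{u,h}-b_{u,h})\\
\text{subject to}\quad&b_{u,h+1}\le b_{u,h}\le y_{u,h},\\
&b_{x,h+1}\le y_{u,h}\quad\text{for }x\sim u,\\
&b_{u,D_T(u)+1}=1\quad\text{for }u\in T.
\end{aligned}
$$
Here $b_{u,n+1}=0$. We fix $b_{u,1}=0$ when $\alpha_u=\infty$, and skip $T$ if this makes the program infeasible.

For given $b$, the least feasible $y$ has $\sum_h y_{u,h}=\max\{b(u),\max_{x\sim u}b(x)-1\}$. The objective then equals $\Phi(b)$. Every constraint fixes a variable or is an implication between two variables. The program is therefore a minimum weight closure problem, which is solved by one minimum cut [11].

Finally, each $e^{-\Phi(b)}$ with $b\le n$ is a rational number of polynomial bit length. Distinct costs therefore differ by at least $2^{-\mathrm{poly}}$, and it suffices to round the weights to polynomially many bits. ∎

Theorem 1 needs neither assumption (1) nor a condition on the degrees.

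## IV. Source Estimation for General Networks

In this section, we show that with more cycles, the estimator cannot even be located roughly. We reduce from Max-Cut. The explicit nodes lie on a long ring, and a most likely infection path leaves out one segment of the ring. Its source lies opposite that segment, but deciding which segment is left out is hard.

From here until Section V-B, the model is uniform, and we charge $\alpha=-\ln(p(1-q))$ for every infected node. This changes the cost of all consistent paths by the same constant. Assumption (1) is equivalent to $\alpha\ge\beta$.

**Lemma 3.** *For any labeling $b$ and any path $u_0,\dots,u_r$ in $G$, the nodes $u_1,\dots,u_r$ have total cost at least $\min\{\alpha,\beta\}\cdot\min\{b(u_0)-1,\,r\}$.*

*Proof.* If all these nodes have positive labels, they cost at least $\alpha r$. Otherwise, let $u_j$ be the first with label $0$. Then $j-1$ nodes are charged $\alpha$, and by (3) the waits of $u_1,\dots,u_j$ add up to at least $b(u_0)-j$. ∎

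### A. A Ring Network

Fix $p$ and $q$ satisfying (1), and fix $k\ge2$. Let $J$ be a loopless multigraph with vertices $1,\dots,\nu$, degrees $d_i\ge1$, and $\mu$ edges. For $\sigma\in\{0,1\}^\nu$, let $\mathrm{un}(\sigma)$ be the number of edges whose ends receive equal values. For a prefix $\pi$, let $\mathrm{un}^*(\pi)$ be the minimum of $\mathrm{un}(\sigma)$ over all $\sigma$ extending $\pi$. Set
$$\lambda=4\mu+4\nu,\qquad L=\lceil3\alpha/\beta\rceil\lambda^2,\qquad W=\lambda L,\qquad\rho=W+L+\lambda+1.$$
A *ray* is a pendant path of $\rho$ new nodes.

**The gadget $\Gamma(\pi)$** is built as follows.

1) For each $i$, join two nodes $s_i$ and $f_i$ by two paths, called the *lanes* $(i,0)$ and $(i,1)$. The interior nodes of each lane are, in order,
$$r_0,\ g_1,\ r_1,\ \dots,\ g_{d_i},\ r_{d_i},\ r_{d_i+1}.$$
Each $r_h$ carries a ray, and the $g_h$ are called *ports*. Join $f_i$ to $s_{i+1}$ for $i<\nu$.

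2) For each edge $\{i,j\}$ of $J$, add two *tubes*, which are paths with $\lambda$ interior nodes. One joins a port of $(i,0)$ to a port of $(j,1)$. The other joins a port of $(i,1)$ to a port of $(j,0)$. Each port is used once.

3) For each $i\le|\pi|$, subdivide the edge $r_{d_i}r_{d_i+1}$ of lane $(i,1-\pi_i)$ with $\lambda$ new nodes.

A *crossing* is a simple path from $s_1$ to $f_\nu$ in the gadget. It is *direct* if it uses no tube and no subdivided edge. Direct crossings correspond to the assignments $\sigma$ extending $\pi$, and have exactly $\sum_i(2d_i+4)=\lambda$ nodes. Every other crossing has more than $\lambda$ nodes.

**The block $O(\pi)$** consists of $\Gamma(\pi)$ and a *comb*. The comb is a path of $W$ nodes, each carrying a ray, whose last node is joined to $s_1$.

**The network** is built from prefixes $\pi^1,\dots,\pi^k$ of equal length and an integer $Z$. The explicit nodes are $x_1,\dots,x_k$, with indices modulo $k$. *Segment $j$* runs from $x_j$ to $x_{j+1}$. Its interior consists, in order, of:

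- a *stem*, which is a path of $Z$ nodes;
- the block $O_j=O(\pi^j)$, entered at the first comb node and left at $f_\nu$;
- a *tail*, which is a path of $L$ nodes.

All blocks have the same number $|O|$ of nodes. The maximum degree is three, and
$$n=kZ+n_0,\qquad n_0=k(|O|+L+1),\qquad c=k(\nu+2\mu)+1. \tag{6}$$
We choose $Z\ge(1+\alpha/\beta)|O|$ so that $Z+W+\lambda+L+1$ is even.

Consider a consistent infection path, and let $Q$ be the smallest subtree of its infection tree that contains $V_{\mathbf e}$. In each segment, $Q$ either avoids the interior or is a path between the two ends. Since $Q$ is connected and acyclic, it avoids the interior of exactly one segment, which we call *omitted*. If segment $j+1$ is omitted, then $Q$ is a path from $x_{j+2}$ to $x_{j+1}$ whose last segment is $j$.

Define
$$\kappa_j=2\mu+4\nu+2\,\mathrm{un}^*(\pi^j)\le\lambda,$$
$$\Phi_0=\alpha\big[(k-1)(Z+L)+k+(k-2)|O|+W+\lambda\big]+\beta\sum_{i=1}^W(L+\lambda+i).$$
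The following lemma, proved in Appendix A, shows that the cost is decided by the last block.

**Lemma 4.** *For each $j$, the following hold.*

*(a) Every consistent infection path that omits segment $j+1$ has cost at least $\Phi_0+\beta L\kappa_j$.*

*(b) Some consistent infection path has cost less than $\Phi_0+\beta L(\kappa_j+1)$.*

*Consequently, if a most likely infection path omits segment $j+1$, then $j$ minimizes $\mathrm{un}^*(\pi^j)$.*

### B. Locating a Most Likely Source

Define $C$ by $\Phi_0+\beta L(\lambda+1)=\alpha(k-1)Z+\beta C$. Both $C$ and $n_0$ are independent of $Z$, and are bounded by a polynomial in $\lambda$.

**Lemma 5.** *Suppose that $Z>6C$. The source of any most likely infection path is at least $(k-1)Z/2-3C$ hops from every node of its omitted segment, including the two ends.*

*Proof.* Let $v$ be the source and $b$ the labeling. Infecting the $k-1$ stems on $Q$ costs $\alpha(k-1)Z$. By Lemma 4(b), all remaining costs add up to less than $\beta C$. Since $\alpha\ge\beta$, at most $C$ nodes outside these stems are infected, and the total wait is at most $C$.

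Let $e$ be an end of $Q$. A path of $Z$ further nodes leads from $e$ into the omitted segment. Lemma 3 and $Z>C$ give $b(e)\le C+1$. The source has the largest label, so (5) gives $b(v)\ge1+(k-1)Z/2$. By (3), the path $P_e$ from $v$ to $e$ in the infection tree has at least $(k-1)Z/2-2C$ edges. Hence at least $(k-1)Z/2-3C>0$ of its nodes other than $v$ lie on stems of $Q$.

Let $G^\circ$ be $G$ without the interior of the omitted segment. If $v\notin G^\circ$, then for one end $e$ the path $P_e$ would meet no stem of $Q$, a contradiction. So $v\in G^\circ$. Moreover, $P_e$ stays in $G^\circ$, since otherwise it would cross the omitted segment and close a cycle with $Q$.

Every edge incident to a stem node is a bridge of $G^\circ$. Each such edge of $P_e$ therefore lies on every path from $v$ to $e$ in $G^\circ$. Thus $d_{G^\circ}(v,e)\ge(k-1)Z/2-3C$ for both ends $e$. Any path from $v$ to the omitted segment first meets it at one of these ends. ∎

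We use two standard facts. Max-Cut on multigraphs is NP-hard, by a linear size reduction from 3-SAT [12]. Together with the sparsification lemma [13], this shows that under ETH there is a $\delta>0$ for which Max-Cut has no algorithm with running time $O(2^{\delta\mu})$. The pruning of prefixes below follows the self-reduction argument for P-selective sets [14].

**Theorem 2.** *Fix $p,q\in(0,1)$ satisfying (1), an integer $k\ge2$, and $\varepsilon>0$. Consider the uniform model on networks of maximum degree three with $k$ explicit nodes, and the task of returning a node within*
$$\Big(\frac{k-1}{2k}-\varepsilon\Big)n$$
*hops of some most likely source.*

*(a) Unless P = NP, no polynomial time algorithm performs this task.*

*(b) Let $f(n)/\log n\to\infty$. Under ETH, no polynomial time algorithm performs it even on the networks with $c\le f(n)$.*

*Proof.* Suppose that such an algorithm exists. Take $Z$ as in Section IV-A, with $Z>6C$ and $\varepsilon kZ>3C+n_0/2$. A value polynomial in $\lambda$ suffices. By (6),
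$$\Big(\frac{k-1}{2k}-\varepsilon\Big)n<\frac{(k-1)Z}{2}-3C.$$

Run the algorithm on the network built from $\pi^1,\dots,\pi^k$, and let segment $j+1$ contain the output node. By Lemma 5, a most likely infection path whose source is this close to the output cannot omit segment $j+1$. By Lemma 4, some $i\ne j$ therefore minimizes $\mathrm{un}^*(\pi^i)$. We can discard $\pi^j$ without changing the minimum over the list.

We now solve Max-Cut. Maintain at most $k-1$ prefixes of a common length, one of which extends to an optimal assignment. Start with the empty prefix. In each round, extend every prefix by $0$ and by $1$. While at least $k$ prefixes remain, apply the step above to $k$ of them. After $\nu$ rounds, evaluate the remaining assignments. This takes at most $(k-1)\nu$ calls and proves (a).

For (b), suppose that the algorithm takes time $O(n^a)$ when $c\le f(n)$. Choose instead $Z=\Theta(2^{\delta\mu/(2a)})$, which meets all the requirements on $Z$ for large $\mu$. Since $\nu\le2\mu$, we have $c\le4k\mu+1=O(\log n)$, and so $c\le f(n)$ for large $\mu$. The procedure then solves Max-Cut in time $\mathrm{poly}(\mu)\,2^{\delta\mu/2}$, contradicting ETH. ∎

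Theorem 2 is best possible in the following respects.

- **Error.** A center of any spanning tree of $G$ is within $n/2$ hops of every node. Taking $k$ large in Theorem 2 shows that no polynomial algorithm guarantees $(1/2-\varepsilon)n$, unless P = NP.
- **Cycles.** For fixed $k$, Theorem 1 solves the problem exactly in polynomial time when $c=O(\log n)$.
- **Observations and degree.** The case $k=1$ is trivial. Maximum degree two forces $c\le1$, which Theorem 1 covers.

The reference [1] assumes minimum degree two. Closing the end of every ray with a triangle meets this assumption, and leaves the proofs of Theorem 2(a) and of Theorem 3 below unchanged. Theorem 2(b) uses networks with leaves.

## V. Approximating the Objectives

A method might miss the most likely source and still return an infection path of nearly optimal cost. In this section, we limit such guarantees, first for the likelihood and then for the tree objective of [1].

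### A. The Likelihood

Let $\psi$ be an AND of *clauses*, where each clause is an OR of *terms* and each term is an AND of one or more unnegated variables. Let $N$ be the number of variable occurrences. Let $\mathrm{opt}(\psi)\in[1,N]$ be the least number of true variables in a satisfying assignment. Dinur and Safra [15] proved that for every $\varepsilon>0$, approximating the number $\mathrm{opt}(\psi)$ within $2^{(\log N)^{1-\varepsilon}}$ is NP-hard.

In [10], the shared cost of a variable is carried by nodes of high degree. Here we use trees of degree three, which the infection can fill. Such trees also create shortcuts. We make the shortcuts slow, and repeat the construction so that the delays accumulate. The next lemma is proved in Appendix B.

**Lemma 6.** *Fix $p,q\in(0,1)$. From $\psi$, one can construct in polynomial time a network of maximum degree three with two explicit nodes, whose least cost is $\Theta(N^{11}\mathrm{opt}(\psi))$. The implied constants depend only on $p$ and $q$.*

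**Theorem 3.** *Fix $p,q\in(0,1)$ and $\varepsilon>0$. In the uniform model with two explicit nodes and maximum degree three, it is NP-hard to approximate the negative logarithm of the maximum in (2) within a factor $2^{(\log n)^{1-\varepsilon}}$.*

*Proof.* By (4), this quantity differs from the least cost by a constant. By Lemma 6, an approximation would estimate $\mathrm{opt}(\psi)$ within $O(2^{(\log n)^{1-\varepsilon}})$, where $n=N^{O(1)}$. For large $N$, this is less than $2^{(\log N)^{1-\varepsilon/2}}$. ∎

The factor cannot be raised above order $\sqrt n$. Let $R$ be the distance between the two explicit nodes, so that every consistent path has probability at most $p^R$. Giving the label $R+1$ to a shortest path between them costs $O(R^2)$, and giving the label $n$ to every node costs $\alpha n$. By Lemma 1, the better of these yields the ratio $O(\min\{R,n/R\})=O(\sqrt n)$.

### B. The Tree Objective

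For each candidate source $v$, both heuristics of [1] try to compute
$$F_v^*=\min_T F(T),\qquad F(T)=\sum_{u\ne v}\big(D_T(\mathrm{pa}(u))-D_T(u)\big).$$
Here $T$ ranges over the spanning trees, rooted at $v$, of a subgraph $H_v$ that contains $V_{\mathbf e}$. When all nodes are explicit, $H_v=G$. This objective accounts for waiting only along tree edges, so it poses a different problem from (2).

Every summand lies between $1$ and $n-1$, so any spanning tree is within a factor $n$ of optimal. We show that essentially nothing better can be guaranteed. The proof adapts the reduction for paths avoiding forbidden pairs [16].

**Theorem 4.** *For every $\varepsilon>0$, on networks of unrestricted degree, it is NP-hard to approximate $F^*_v$ within a factor $n^{1-\varepsilon}$, even when all nodes are explicit.*

*Proof.* Take a 3-CNF formula with $m$ clauses, and an integer $M\ge2$. Build $G$ as follows.

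- Create nodes $s_0=v,s_1,\dots,s_m$, and attach a pendant path of $M$ nodes to $s_m$.
- For each literal of clause $i$, add a node adjacent to $s_{i-1}$ and $s_i$.
- Add a node $z$ that is adjacent to $v$, to all literal nodes, and to $M$ new leaves.
- For each complementary pair of literal nodes, add $M$ *twins*, each adjacent to exactly that pair.

Then $n\le13m^2M$.

Suppose that the formula is satisfiable, and choose a true literal in each clause. Take the path from $v$ through the chosen literal nodes to the end of the pendant path. Attach $z$ to $v$. Attach the leaves of $z$ and the unchosen literal nodes to $z$, and attach each twin to an unchosen neighbor. The summand of $z$ is at most $n$, and every other summand is at most $2$. Hence $F^*_v\le3n$.

Suppose that the formula is unsatisfiable. In any spanning tree $T$, let $P$ be the path from $v$ to the end of the pendant path. All nodes of $P$ up to $s_m$ have height at least $M$. If $z\in P$, its leaves contribute at least $M^2$.

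If $z\notin P$, then $P$ contains a complementary pair. Indeed, if $P$ contains a twin, it contains both neighbors of that twin. If it contains no twin, it contains a literal from each clause, and these cannot all be made true. At most one twin of the pair lies on $P$. Each of the others is a leaf of $T$ with its parent on $P$, and contributes at least $M$. In all cases, $F_v^*\ge M(M-1)$.

The ratio of the two bounds is at least $M/(78m^2)$. This exceeds $n^{1-\varepsilon}$ once $M^\varepsilon>1014\,m^4$, which holds for some $M$ polynomial in $m$. ∎

## VI. Conclusion

For a fixed number of observed nodes, the source of a most likely SI infection path can be computed exactly in polynomial time on networks with $O(\log n)$ independent cycles. Under ETH, any larger order of growth forces a worst-case error linear in $n$, already with two observed nodes and degree three. As the number of observed nodes grows, the unavoidable error approaches $n/2$, which is achieved without looking at the observations.

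Three questions remain. We do not know whether $(k-1)/(2k)$ is the exact constant for each fixed $k$. We do not know whether the dependence on $k$ in Theorem 1 is necessary. Finally, the best approximation ratio in the setting of Theorem 3 lies between $2^{(\log n)^{1-\varepsilon}}$ and $O(\sqrt n)$.

## Appendix A: Proof of Lemma 4

Consider a direct crossing with assignment $\sigma$, and put $\kappa(\sigma)=2\mu+4\nu+2\,\mathrm{un}(\sigma)$. For a cut edge of $J$, one tube has both ends on the crossing and the other has none. For an uncut edge, each of the two tubes has exactly one end on the crossing. Define the following *escape paths*:

- the $2\mu+2\nu$ rays of the selected lanes;
- for each unselected lane, the node $r_0$ followed by its ray, and the node $r_{d_i+1}$ followed by its ray;
- for each tube with exactly one end on the crossing, the interior of the tube, followed by the port $g_h$ at its other end, the node $r_h$, and the ray of $r_h$.

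There are $\kappa(\sigma)$ escape paths. They are disjoint from each other and from the crossing. Each starts next to the crossing and has at least $\rho$ nodes.

Let $S$ consist of the crossing and the tubes with both ends on it. It has at most $\mu\lambda\le\lambda^2/4$ nodes off the crossing. Its outside neighbors within the gadget are exactly the first nodes of the escape paths.

**Part (a).** We add up the costs of disjoint sets of nodes. The explicit nodes, stems and tails on $Q$ cost at least $\alpha[(k-1)(Z+L)+k]$.

Consider one of the $k-2$ blocks other than $O_j$ that $Q$ crosses. Its own stem comes before it on $Q$, and the stem of segment $j$ comes after it. By (5), its nodes on $Q$ have labels greater than $Z$. If the whole block is infected, it costs at least $\alpha|O|$. Otherwise, join a node of $Q$ to an uninfected node by a path inside the block. By (3), the waits on this path add up to at least $Z-|O|\ge(\alpha/\beta)|O|$. In either case, the block costs at least $\alpha|O|$.

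In $O_j$, at least $W+\lambda$ nodes lie on $Q$, and each costs at least $\alpha$. Each such node $u$ is more than $Z\ge\rho$ steps from the start of $Q$. Hence (5) gives
$$b(u)-1\ge\min\{\rho,\ d_Q(u,x_{j+1})\}.$$

Suppose that the crossing of $O_j$ is direct, with assignment $\sigma$. The comb nodes are at distances $L+\lambda+i$ from $x_{j+1}$ along $Q$, for $1\le i\le W$. By Lemma 3, their rays cost at least $\beta\sum_i(L+\lambda+i)$. The nodes of the crossing have labels greater than $L$, so each escape path costs at least $\beta L$. Since $\kappa(\sigma)\ge\kappa_j$, the total is at least $\Phi_0+\beta L\kappa_j$.

If the crossing is not direct, each comb node is at least one step farther from $x_{j+1}$. Since $L+\lambda+W+1=\rho$, Lemma 3 shows that the comb rays cost at least an additional $\beta W=\beta L\lambda\ge\beta L\kappa_j$. This proves (a).

**Part (b).** Let $\sigma$ be an optimal extension of $\pi^j$. Let $Q$ run from $x_{j+2}$ to $x_{j+1}$, omitting segment $j+1$, crossing $O_j$ by $\sigma$, and crossing the other blocks directly. Then $Q$ is a shortest path in the graph $G^\circ$ obtained by deleting the interior of segment $j+1$. By the choice of $Z$, it has an even number $2R$ of edges. Let $v$ be its middle node.

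On $Q$, and on every crossed block other than $O_j$, set
$$b(u)=R+1-d_{G^\circ}(v,u).$$
These labels are positive, because the nodes of $Q$ in those blocks have labels greater than $Z\ge|O|$. In $O_j$, a node $u$ of $Q$ receives the label $1+d_Q(u,x_{j+1})$, which is at most $L+\lambda+1$ on the crossing. Now raise the labels of all nodes in the set $S$ of $O_j$ to $L+\lambda+1$, and give every remaining node the label $0$. We have $b\ge D_Q+1$ on $Q$ rooted at $v$, so Lemma 1 applies.

The nodes with positive labels are those counted in $\Phi_0$, together with at most $\lambda^2/4$ tube nodes. Only the following nodes have positive waits:

- the first nodes of the comb rays of $O_j$, with waits $L+\lambda+i$ for $1\le i\le W$;
- the first nodes of the $\kappa_j$ escape paths, with wait $L+\lambda$ each;
- the first node of the tail of segment $j$, with wait $\lambda-1$.

In particular, the ends of $Q$ have label $1$, so no node of the omitted segment waits. Using $\kappa_j\le\lambda$ and $\beta\le\alpha$, we obtain
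$$\Phi(b)\le\Phi_0+\beta L\kappa_j+\beta\lambda^2+\beta\lambda+\alpha\lambda^2/4<\Phi_0+\beta L\kappa_j+3\alpha\lambda^2.$$
Since $3\alpha\lambda^2\le\beta L$, part (b) follows. The last claim of the lemma follows from (a) and (b), because the $\kappa_j$ are integers. ∎

## Appendix B: Proof of Lemma 6

Put $\Lambda=3N^2$ and $B=8\Lambda N^2$, and let $\gamma=\min\{\alpha,\beta\}$.

**Construction.** For a clause with $r$ terms, take two *spine* paths $a_1,\dots,a_r$ and $a'_1,\dots,a'_r$. Join $a_i$ to $a'_i$ by a lane. The interior of this lane consists of one *run* of $N$ consecutive ports for each variable of the $i$th term. Join the node $a'_r$ of each clause to the node $a_1$ of the next. The resulting *frame* has at most $N^2+2N\le\Lambda$ nodes. It is entered at the first clause's $a_1$ and left at the last clause's $a'_r$.

For each variable $z$ and each $h\in\{1,\dots,N\}$, add a *hub*. Start with a path that has one node for each occurrence of $z$. Join each of these nodes to the $h$th port of that occurrence's run, by a tube with $B$ interior nodes. Attach a ray of $B^2$ nodes to the last node of the path. The hub consists of the path, the interiors of the tubes, and the ray. Different hubs are disjoint.

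A *cell* is a frame together with its hubs. The network is a chain that alternates $B+1$ *links*, which are paths of $\Lambda$ nodes, with $B$ cells. The explicit nodes $x$ and $y$ are attached to its two ends. The network has polynomial size and maximum degree three. Since $B^2\Lambda N=\Theta(N^{11})$, it suffices to show that the least cost is $\Theta(B^2\Lambda N\,\mathrm{opt}(\psi))$.

**Upper bound.** Fix an optimal assignment. Let $S$ contain $x$, $y$, all links and all spines. In every cell, add to $S$ all runs of true variables, and the hubs of these variables without their rays.

Every clause has a lane contained in $S$. Hence $S$ contains a path from $x$ to $y$ with at most $(2B+1)\Lambda+2\le3B\Lambda$ nodes. Give the label $3B\Lambda$ to $S$ and the label $0$ to all other nodes. Lemma 1 applies with this path as the backbone.

We have $|S|\le3B\Lambda+BN^2(B+1)\le B^2\Lambda$. In each cell, the outside neighbors of $S$ are $N\,\mathrm{opt}(\psi)$ ray nodes and at most two ports from each run of a false variable. They number at most $3N\,\mathrm{opt}(\psi)$, and no other nodes of the cell wait. The cost is therefore at most
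$$\alpha B^2\Lambda+9\beta B^2\Lambda N\,\mathrm{opt}(\psi).$$

**Lower bound.** Take any consistent infection path, and let $Q$ be the path from $x$ to $y$ in its infection tree. It passes through all links and cells in order. From any port $u$, a path of at least $B^2$ further nodes leads through the adjacent hub to the end of its ray. By Lemma 3, that hub costs at least
$$\gamma\min\{b(u)-1,\ B^2\}. \tag{7}$$
Call a cell *slow* if $Q$ enters one of its hubs, and *fast* otherwise. At least $B/2$ cells are of the same kind. List $B/2$ such cells in order, and consider the middle $B/4$. Each of them has at least $B/8$ listed cells on either side.

Suppose that the listed cells are fast. In such a cell, $Q$ traverses an entire lane of every clause. The variables of these lanes form a satisfying assignment, so at least $N\,\mathrm{opt}(\psi)$ distinct hubs are adjacent to ports on $Q$. In a middle cell, counting links in (5) shows that these ports have $b(u)-1\ge B\Lambda/8$. By (7), the cost is at least
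$$\gamma\cdot\frac B4\cdot N\,\mathrm{opt}(\psi)\cdot\frac{B\Lambda}8=\frac{\gamma}{32}B^2\Lambda N\,\mathrm{opt}(\psi).$$

Suppose that the listed cells are slow. In each of them, $Q$ contains a port and an entire tube. In a middle cell, counting tubes in (5) shows that this port has $b(u)-1\ge B^2/8$. Applying (7) to one hub in each middle cell, the cost is at least $\gamma B^3/32$. Since $B\ge\Lambda N^2\ge\Lambda N\,\mathrm{opt}(\psi)$, the same lower bound follows. ∎
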